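# Staffing with Concave Service Levels and No Subgradients: How Many Simulations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting plane methods for call center staffing are justified by subgradients of the service level, but a simulation supplies only function values at integer staffing levels. We ask what these values alone can guarantee. We assume that the cost is convex and nondecreasing, and that each service level is concave, nondecreasing and depends on at most $m$ known periods. When a condition number of the constraints is bounded, coming within the cost of $\Delta$ extra servers per period takes $\exp(\Theta(m/\Delta^2))$ simulations in the worst case. This holds up to factors polynomial in the number of periods and in the bound $B$ on staffing levels, provided that $\Delta$ and $B/\Delta^2$ exceed suitable constants. With no bound on the condition number, a sample average approximation with $M$ simulated calls can be solved to within $O(\sqrt m+\log(mBM))$ servers per period by polynomially many simulations. The lower bound concerns black-box functions satisfying our assumptions, not a particular queueing model.

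**Keywords:** simulation optimization, call centers, cutting planes, oracle complexity

## 1. Introduction

In this paper we study the simulation effort needed to staff a service system when the service level in one period depends on the staffing in others. Atlason, Epelman, and Henderson (2004) gave a cutting plane method for this problem. They proved that it converges if the service levels are concave and a subgradient is available at every integer staffing vector. Their implementation uses finite differences, and they point out that these need not be subgradients. Subgradient approximations are compared in Atlason, Epelman, and Henderson (2003), and the method is extended in Atlason, Epelman, and Henderson (2008) and Cezik and L'Ecuyer (2008).

This raises a question about the assumptions themselves. Suppose that the service levels really are concave, but that we observe only their values. How much overstaffing must we accept in return for a polynomial number of simulations? If the periods are independent, none is needed. If subgradients are supplied, about one server per period suffices. Otherwise it is not clear whether the loss grows with the size of the call center, the length of the horizon or the extent of the dependence.

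Larson et al. (2021) minimize a convex function that can be evaluated only at integer points. Their method is exact, but may enumerate the domain. Exponential lower bounds are known when high accuracy is required in the presence of integer variables (Basu et al., 2023; Kerger, 2026). Zhang, Zheng, and Lavaei (2020) obtain polynomial bounds under the stronger assumption of $L^\natural$-convexity.

The closest approximation results treat an error in the function values as noise. Belloni et al. (2015), building on Applegate and Kannan (1991), minimize a convex function of $m$ real variables to accuracy $O(m\epsilon)$ from values with error $\epsilon$. Risteski and Li (2016) show that the factor $m$ is essentially unavoidable for arbitrary errors. Rounding a real staffing vector causes an error of one server, so this approach leads to an overstaffing of order $m$ servers per period. We know of no better general guarantee.

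The main contribution of this paper is to show that the right order is $\sqrt m$, up to logarithmic terms, once the call center is large. For bounded condition number we determine the trade-off between overstaffing and simulation effort up to the constant in the exponent. The same trade-off holds for the problem of Larson et al. with a Lipschitz objective on a box. The improvement comes from lemma 1: exponential noise of mean $b$, added before rounding, reduces the effective rounding error from one server to $1/b$.

Several ingredients are borrowed. Adding noise before rounding is the classical idea of dithering (Gray and Stockham, 1993), and Kannan and Vempala (1997) use randomized rounding to pass between a convex body and its lattice points. Our random walk is that of Applegate and Kannan, used for optimization as in Kalai and Vempala (2006). Obtaining cuts from optimization follows Grötschel, Lovász, and Schrijver (1988). Our lower bound hides a random direction, as do Singer and Vondrák (2015) and Risteski and Li (2016), but our function values are exact.

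Section 2 states the model. Section 3 treats a single constraint, and section 4 builds a cutting plane method from it. The lower bound is proved in section 5, and section 6 lists what remains open.

## 2. The staffing problem

### 2.1. Formulation and notation

A *plan* is a vector $y\in\mathbb Z_+^p$ giving the number of servers in each of $p$ periods. One *simulation* returns the service levels $g^1(y),\dots,g^p(y)$. Common random numbers are used, so these are deterministic functions. A plan is *feasible* if $g^i(y)\ge0$ for all $i$. Given an integer $B\ge1$, the problem is

$$f^*=\min\{f(y): y\in\{0,\dots,B\}^p,\ g(y)\ge0\},\tag{1}$$

and we assume that it has a solution. The *excess* of a feasible plan $y$ is $f(y)-f^*$. Plans with components above $B$ may be simulated or returned.

We write $\mathbf 1$ for the vector of ones and $e_j$ for the $j$th unit vector. The cost $f:\mathbb R^p\to\mathbb R$ is a known convex nondecreasing function with

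$$f(u+t\mathbf 1)\le f(u)+t\qquad(t\ge0).$$

Thus an excess of $\Delta$ corresponds to $\Delta$ more servers in every period. The main example is $f(u)=\min\{c^Tx:Ax\ge u,\ x\ge0\}$, scaled so that $f(\mathbf 1)=1$, where $A$ is the matrix of tours. If tours have no breaks then $A$ is totally unimodular, and $f(y)$ is the cost of the best integer roster. General tours are discussed at the end of section 4.

We make three assumptions on each $g^i$.

1. It is the restriction of a concave function on $\mathbb R_+^p$, also written $g^i$, with $0\le g^i(u+te_j)-g^i(u)\le t$ for all $j$ and $t\ge0$.
2. It depends only on a known set $J_i$ of $m$ periods. The choice $m=p$ is always allowed.
3. If $y$ is a plan with $g^i(y)<0$, then adding $\lceil\kappa|g^i(y)|/m\rceil$ servers to every period satisfies constraint $i$.

The upper bound in assumption 1 fixes the unit of service. The known number $\kappa\ge1$ is the *condition number*. It compares the most that one server can contribute with what an average server contributes to repairing a shortfall. Throughout, $L=\ln(e\kappa)$, and $C$ denotes an absolute constant that may change from line to line.

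### 2.2. The sample average approximation

Assumption 3 is automatic for the sample average approximation of Atlason, Epelman, and Henderson (2004). Let $M$ be the total number of simulated calls. Define $g^i(y)$ as the number of period $i$ calls answered on time, minus the integer number required, divided by $M$. This differs from their function by a constant and a positive factor, and it defines the same constraint.

Suppose, as they do, that this function is concave and nondecreasing on the integer points. Its unit increments lie in $[0,1]$. Its concave extension

$$\sup\{E[g^i(Y)]:Y\text{ a finitely supported random plan},\ E[Y]=u\}$$

satisfies assumption 1, because the mean of a component of $Y$ can be raised or lowered by random unit steps. Every shortfall is at least $1/M$, and adding $B$ servers to every period always gives a feasible plan. Hence assumption 3 holds with $\kappa=mBM$.

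### 2.3. The role of subgradients

Suppose for comparison that subgradients are available, and let $u$ be a real staffing vector. Either $\lceil u\rceil$ is feasible, or a subgradient at $\lceil u\rceil$ gives a valid cut. Subgradients are nonnegative, so this cut also excludes $u$. The ellipsoid method therefore attains an excess arbitrarily close to 1 with polynomially many simulations. The larger losses below are due entirely to the absence of subgradients.

## 3. A single service level constraint

In this section we minimize a linear cost plus a penalty. Let $w\in\mathbb R^m$ be a probability vector. Let $h:\mathbb R_+^m\to[0,\infty)$ be convex and nonincreasing, with $h(B\mathbf 1)=0$ and with Lipschitz constant $\kappa/m$ in each coordinate. We can evaluate $h$ only at integer points. Put

$$v^*=\min\{w^Ty+h(y):y\in\{0,\dots,B\}^m\}.$$

Write $u^+$ and $u^-$ for the positive and negative parts of $u$. We extend $h$ to $\mathbb R^m$ by

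$$h(u)=h(u^+)+\frac\kappa m\|u^-\|_1=\inf_{u'\ge0}\Big\{h(u')+\frac\kappa m\|(u'-u)^+\|_1\Big\}.$$

The two expressions agree by monotonicity and the Lipschitz bound, and the second is convex. The extension keeps all the properties above and can be evaluated on $\mathbb Z^m$.

### 3.1. Smoothing a function of integer variables

Fix an integer $b\ge1$ and let $\epsilon=1/b$. Let $V_1,\dots,V_m$ be exponential with mean $b$ and let $U_1,\dots,U_m$ be uniform on $[0,1)$, all independent. Define

$$H(u)=E[h(u-V)],\qquad \hat H(u)=E[h(\lfloor u-V+U\rfloor)].$$

The function $H$ is convex and nonincreasing, but involves values that we cannot observe. The function $\hat H$ involves only integer points.

**Lemma 1.** For all $u\in\mathbb R^m$, $H(u)\le\hat H(u)\le H(u-\epsilon\mathbf 1)$.

*Proof.* The coordinates are independent, so we may replace them one at a time. It therefore suffices to consider $X=u_1-V_1$ and $Z=\lfloor X+U_1\rfloor$, and to prove

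$$E[\psi(X)]\le E[\psi(Z)]\le E[\psi(X-\epsilon)]$$

for every nonnegative, convex, nonincreasing Lipschitz function $\psi$. Such a function is a constant plus a nonnegative mixture of the functions $t\mapsto(a-t)^+$, so we need only treat these.

Let $J(a)=E[(a-X)^+]$. Given $X$, the variable $Z$ has mean $X$ and takes the values $\lfloor X\rfloor$ and $\lfloor X\rfloor+1$. Hence $E[(a-Z)^+]=J(a)$ for integer $a$. Since $Z$ is an integer, $E[(a-Z)^+]$ is the linear interpolation of $J$ between integers. It is at least $J(a)$ because $J$ is convex.

Now $J'(a)=\min\{1,e^{(a-u_1)/b}\}$. On the unit interval containing $a$ we therefore have $J''\le J'/b\le eJ'(a)/b$ almost everywhere. The interpolation error is at most one eighth of this bound, so

$$E[(a-Z)^+]\le J(a)+\epsilon J'(a)\le J(a+\epsilon)=E[(a-(X-\epsilon))^+].\qquad\square$$

Lemma 1 bounds an error in the argument. To turn it into an error in the value we define, on $[0,B]^m$,

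$$F(u)=w^Tu+\min_{s\ge0}\{s+H(u+s\mathbf 1)\}.$$

Let $\hat F(u)$ be the same expression with two changes. The variable $s$ is restricted to $\{0,\epsilon,\dots,2B+2\}$, and each $H(u+s\mathbf 1)$ is replaced by the mean of $n$ independent samples of $h(\lfloor u+s\mathbf 1-V+U\rfloor)$. Call $u$ *accurate* if all these sample means are within $\epsilon$ of their expectations.

**Lemma 2.** Suppose that $bL\le B$.

1. $F$ is convex and $|F(u)-F(u')|\le2\|u-u'\|_\infty$.
2. The minimum $F_*$ of $F$ on $[0,B]^m$ is at most $v^*+bL$.
3. If $u$ is accurate then $|\hat F(u)-F(u)|\le3\epsilon$.
4. A given $u$ is inaccurate with probability at most $25B\kappa^2b^5/n$.

*Proof.* 1. Partial minimization preserves convexity. Since $H$ is nonincreasing, moving $u$ by $t$ in the maximum norm can be offset by adding $t$ to $s$. The term $w^Tu$ also changes by at most $t$.

2. For $s\ge0$,

$$H(y+s\mathbf 1)\le h(y)+\kappa E[(V_1-s)^+]=h(y)+\kappa be^{-s/b}.\tag{2}$$

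Take $s=b\ln\kappa$ and let $y$ attain $v^*$.

3. Apply (2) with $y=B\mathbf 1$. For $u\ge0$, the choice $s=B+b\ln\kappa$ then gives $s+H(u+s\mathbf 1)\le B+bL\le2B$. Hence a minimizing $s$ is at most $2B$. Choose a multiple $s'$ of $\epsilon$ in $[s+\epsilon,s+2\epsilon]$. By lemma 1, $\hat H(u+s'\mathbf 1)\le H(u+s\mathbf 1)$, so $\hat F(u)\le F(u)+3\epsilon$. The inequality $\hat H\ge H$ gives $\hat F(u)\ge F(u)-\epsilon$.

4. Each sample differs from $h(u+s\mathbf 1)$ by at most $(\kappa/m)\sum_j(V_j+1)$, so its variance is at most $5\kappa^2b^2$. There are at most $5Bb$ sample means. Apply Chebyshev's inequality to each. □

### 3.2. Minimizing the smoothed function

We minimize $\hat F$ by a random walk on the grid $\Gamma=\{0,\epsilon,\dots,B-\epsilon\}^m$. Each value of $\hat F$ is computed from fresh samples when first needed and is then stored. The input is a tolerance $\Delta\ge100L$. The run length $t_0$ and the sample size $n$ are specified below.

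**Algorithm 1.**

*Initialization.* If $\Delta\ge B$, return $B\mathbf 1$. Otherwise let $b=\lfloor\Delta/(3L)\rfloor$, $r=\lceil6m/(b\Delta)\rceil$, $\tau=\epsilon/r$ and $u\leftarrow0$.

*Step 1.* With probability $1/2$ do nothing. Otherwise choose $u'$ uniformly among the $2m$ points $u\pm\epsilon e_j$. If $u'\in\Gamma$, move there with probability $\min\{1,e^{(\hat F(u)-\hat F(u'))/\tau}\}$.

*Step 2.* Return to step 1 until it has been executed $t_0$ times.

*Step 3.* Let $s$ attain the minimum in $\hat F(u)$. Among the $n$ integer points sampled for this $s$, let $z$ have the smallest value of $h$. Return $z^+$.

The analysis uses two published results.

- *Isoperimetry* (Lovász and Simonovits, 1993). Let $\rho$ be a continuous log-concave function on a convex body of diameter $d$, and divide the body into two finite unions of polytopes. The integral of $\rho$ over their common boundary is at least $1/d$ times the smaller of its integrals over the two parts.
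- *Mixing* (Sinclair and Jerrum, 1989). Consider a finite reversible chain with holding probabilities at least $1/2$, conductance $\phi$ and least stationary probability $\pi_{\min}$. After $t$ steps its total variation distance from stationarity is at most $\pi_{\min}^{-1}(1-\phi^2/2)^t$.

**Lemma 3.** Suppose that $|\hat F-F|\le3\epsilon$ on $\Gamma$. There is a choice of $t_0\le(2mBbr)^Ce^{20r}$, depending only on $m,B,b,r$, for which the final point satisfies

$$\hat F(u)\le F_*+2m/(br)+31$$

with probability at least $1-2e^{-3}$.

*Proof.* The walk has stationary distribution $\pi$ proportional to $\omega(u)=e^{-\hat F(u)/\tau}$. Associate with $u\in\Gamma$ the cell $u+[0,\epsilon]^m$. On this cell $F$ differs from $\hat F(u)$ by at most $5\epsilon=5r\tau$. Hence $\rho=e^{-F/\tau}$ is within a factor $e^{5r}$ of $\omega(u)$ there.

Let $S\subset\Gamma$, and apply isoperimetry to the union of its cells. This gives

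$$\epsilon^{m-1}e^{5r}\sum\min\{\omega(u),\omega(u')\}\ \ge\ \frac{\epsilon^me^{-5r}}{B\sqrt m}\min\{\omega(S),\omega(\Gamma\setminus S)\},$$

where the sum is over neighbors $u\in S$ and $u'\notin S$. The stationary flow between neighbors is $\min\{\pi(u),\pi(u')\}/(4m)$, so

$$\phi\ge e^{-10r}/(4m^{3/2}Bb).$$

Also $\ln(1/\pi_{\min})\le m\ln(Bb)+(2B+6)br$. A run of the stated length therefore ends within $e^{-3}$ of $\pi$.

Let $\mu$ be the distribution on $[0,B]^m$ with density proportional to $\rho$, and let $u_*$ minimize $F$. Convexity gives $F((u+u_*)/2)-F_*\le(F(u)-F_*)/2$. A change of variables then shows that

$$\int e^{-(F-F_*)/(2\tau)}\,du\le2^m\int e^{-(F-F_*)/\tau}\,du.$$

Equivalently, $E_\mu[e^{(F-F_*)/(2\tau)}]\le2^m$. By Markov's inequality,

$$\mu\{F>F_*+2\tau(m+10r+3)\}\le e^{-10r-3}.$$

Each $\pi(u)$ is at most $e^{10r}$ times the $\mu$-measure of its cell. Thus, with $\pi$-probability at least $1-e^{-3}$,

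$$\hat F(u)\le F_*+5\epsilon+2\tau(m+10r+3)\le F_*+2m/(br)+31.\qquad\square$$

**Theorem 4.** Let $\Delta\ge100L$. With suitable $n$, algorithm 1 makes at most

$$(2mB\kappa)^C\exp(CmL/\Delta^2)$$

evaluations of $h$ and returns a point $y\in\{0,\dots,3B+3\}^m$. With probability at least $1/2$, $w^Ty+h(y)\le v^*+\Delta$.

*Proof.* The case $\Delta\ge B$ is immediate. Otherwise $\Delta/(6L)\le b$ and $bL\le\Delta/3\le B$. It follows that $r\le1+36mL/\Delta^2$.

Take $n=\lceil500(t_0+1)B\kappa^2b^5\rceil$. The walk computes at most $t_0+1$ values of $\hat F$, each from at most $5Bbn$ evaluations. This gives the stated count. By lemma 2, the probability of meeting an inaccurate point is at most $1/20$.

For the analysis, draw all samples in advance and replace $\hat F$ by $F$ at the inaccurate points. Lemma 3 applies to the modified walk, which agrees with the actual walk until an inaccurate point is met. Hence, with probability at least $1-2e^{-3}-1/20>1/2$,

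$$\hat F(u)\le v^*+bL+2m/(br)+31\le v^*+2\Delta/3+31.$$

In step 3 we have $z^+\le u+(s+1)\mathbf 1\le(3B+3)\mathbf 1$. Moreover $h(z^+)\le h(z)$, and $h(z)$ is at most the sample mean. Therefore $w^Tz^++h(z^+)\le\hat F(u)+1\le v^*+\Delta$. □

By repeating the algorithm $\lceil\log_2(1/\eta)\rceil$ times and keeping the best point, we reduce the failure probability to $\eta$.

## 4. The cutting plane method

We now use algorithm 1 to generate cuts. Fix a constraint $i$, restrict all vectors to $J_i$, and put

$$h=(\kappa/m)\max\{0,-g^i\}.$$

This function meets the requirements of section 3, since $B\mathbf 1$ is feasible. If algorithm 1 returns $y$, then by assumption 3 the plan

$$y'=y+\min\{\lceil h(y)\rceil,B\}\mathbf 1$$

satisfies constraint $i$. Its components are at most $7B$. We say that the call *succeeds* if the inequality of theorem 4 holds. In that case

$$w^Ty'\le w^Tz+\Delta+1\quad\text{for all }z\in\{0,\dots,B\}^m\text{ with }g^i(z)\ge0.\tag{3}$$

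**Lemma 5.** Let $u\in[0,B]^m$. With at most $T=\lceil98B^2\ln m\rceil+1$ calls we can do one of the following.

1. Certify that $\lceil u+(\Delta+3)\mathbf 1\rceil$ satisfies constraint $i$.
2. Produce a probability vector $w$. If the calls succeed, then the cut $w^Tz\ge w^Tu+1$ holds for every $z\in\{0,\dots,B\}^m$ that satisfies constraint $i$.

*Proof.* We use exponential weights (Cesa-Bianchi and Lugosi, 2006, theorem 2.2). For any vectors $v^1,\dots,v^T\in[-7B,7B]^m$, this rule chooses probability vectors $w^t$, each depending only on $v^1,\dots,v^{t-1}$, such that

$$\max_j\sum_tv_j^t\le\sum_t(w^t)^Tv^t+7B\sqrt{2T\ln m}.$$

In round $t$, let $y^t$ be the plan $y'$ obtained for the weights $w^t$, and let $v^t=y^t-u$. If $(w^t)^Tv^t\ge\Delta+2$, then (3) gives alternative 2.

If this never happens, the average $\bar y$ of the plans $y^t$ satisfies $\bar y\le u+(\Delta+3)\mathbf 1$. Concavity gives $g^i(\bar y)\ge0$, and monotonicity gives alternative 1. □

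The following method uses these cuts in the manner of Polyak (1967).

**Algorithm 2.**

*Initialization.* Let $u\leftarrow0$, and record the plan $B\mathbf 1$.

*Step 1.* Apply lemma 5 at $u$ to every constraint.

*Step 1a.* If some constraint gives a cut $w$, let $d$ be $w$ padded with zeros.

*Step 1b.* Otherwise record $\lceil u+(\Delta+3)\mathbf 1\rceil$, and let $-d$ be a subgradient of $f$ at $u$.

*Step 2.* Replace $u$ by the Euclidean projection of $u+d$ onto $[0,B]^p$. After $pB^2+1$ iterations, return the cheapest recorded plan. Until then, go to step 1.

**Theorem 6.** Suppose that assumptions 1–3 hold and that $\Delta\ge105\ln(e\kappa)$. Algorithm 2, run with tolerance $\Delta-5$, returns a feasible plan after at most

$$(2pB\kappa)^C\exp\!\big(Cm\ln(e\kappa)/\Delta^2\big)$$

simulations. With probability at least $2/3$, the excess of this plan is at most $\Delta$.

*Proof.* Every recorded plan is feasible. The number of calls is at most $pT(pB^2+1)$. With logarithmically many repetitions of each, all calls succeed with probability at least $2/3$. Theorem 4 then gives the stated count.

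Suppose that all calls succeed, and let $y^*$ solve (1). The subgradients of $f$ are nonnegative and their components sum to at most 1, so $\|d\|_2\le1$ in both steps.

Assume that step 1b never occurs at a point with $f(u)\le f^*+1$. Then $d^T(y^*-u)\ge1$ in every iteration, by lemma 5 in step 1a and by convexity in step 1b. Each iteration therefore reduces $\|u-y^*\|_2^2$ by at least $2-1=1$. This is impossible, because the initial value is at most $pB^2$.

Hence step 1b occurs at some such point. The plan recorded there costs at most $f^*+1+(\Delta-5)+4=f^*+\Delta$. □

**Corollary 7.** Consider a sample average approximation with $M$ simulated calls, whose service levels are concave, nondecreasing and satisfy assumption 2. With probability at least $2/3$, a feasible plan of excess $O(\sqrt m+\log(mBM))$ can be found by a number of simulations polynomial in $p$, $B$ and $M$.

*Proof.* Take $\kappa=mBM$, as in section 2.2, and $\Delta=105(\sqrt m+L)$. □

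Lemma 5 can also replace the subgradient step in the original integer programming method, with arbitrary tours and side constraints that keep plans within $\{0,\dots,B\}^p$. Each cut removes the current plan, so the method terminates. If all calls succeed, its final roster costs no more than the optimum and becomes feasible when $\lceil\Delta\rceil+3$ servers are added to each period. We claim no polynomial bound on the number of iterations of that version.

## 5. A lower bound on the number of simulations

We construct functions that agree with one fixed function at nearly every integer point that a method could examine, but that have a much better optimum. The construction uses the freedom, at an integer point, to choose either of the two adjacent secants as a supporting line.

### 5.1. Hiding a cheap plan

Fix an integer $k\ge1$ and define

$$\varphi(t)=\begin{cases}t^2,&|t|\le k,\\2k|t|-k^2,&|t|\ge k,\end{cases}\qquad \Phi_0(v)=\sum_{j=1}^m\varphi(v_j).$$

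For $a\in\mathbb Z^m$ and $\sigma\in\{-1,1\}^m$, let

$$\ell_{a,\sigma}(v)=\Phi_0(a)+\sum_jq_j(v_j-a_j),\qquad q_j=\begin{cases}2a_j-\sigma_j,&|a_j|<k,\\2k\,\mathrm{sgn}(a_j),&|a_j|\ge k.\end{cases}$$

In the first case $q_j$ is the slope of the secant of $\varphi$ through $a_j$ and $a_j-\sigma_j$. In the second it is the slope of the tangent. Thus $\ell_{a,\sigma}\le\Phi_0$ on $\mathbb Z^m$, with equality at $a$.

Call $a$ *good* for $\sigma$ if $\ell_{a,\sigma}(k^2\sigma)\le-mk^2/2$. The point $a=0$ is always good. Define

$$\Phi_\sigma=\max\{\ell_{a,\sigma}:a\text{ is good for }\sigma\}.$$

Only finitely many distinct affine functions occur in this maximum.

**Lemma 8.**

1. $\Phi_\sigma$ is convex and has Lipschitz constant $2k$ in each coordinate.
2. $\Phi_\sigma(k^2\sigma)\le-mk^2/2$, and $\Phi_\sigma(a)=\Phi_0(a)$ for every good $a$.
3. If $\sigma$ is uniformly distributed, a fixed $a$ fails to be good with probability at most $e^{-m/(32k^2)}$.

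*Proof.* Parts 1 and 2 follow from the construction. For part 3, the contribution of coordinate $j$ to $\ell_{a,\sigma}(k^2\sigma)$ is

$$-k^2-a_j^2+(2k^2+1)a_j\sigma_j\quad\text{if }|a_j|<k,$$

$$-k^2+2k^3\,\mathrm{sgn}(a_j)\,\sigma_j\quad\text{if }|a_j|\ge k.$$

In both cases it is at most $-k^2+\alpha_j\sigma_j$, where $\alpha_j$ depends only on $a_j$ and $|\alpha_j|\le2k^3$. Failure requires $\sum_j\alpha_j\sigma_j>mk^2/2$. Hoeffding's inequality bounds the probability of this event by $\exp(-(mk^2/2)^2/(8mk^6))$. □

**Theorem 9.** Let $1\le m\le p$, $\kappa\ge5$, $\Delta\ge1$, $k=\lfloor96\Delta\rfloor+1$ and $B\ge2k^2$, and let $f(y)=p^{-1}\sum_jy_j$. Suppose that a randomized method uses at most $Q$ simulations. Suppose also that, on every instance satisfying assumptions 1–3, it returns a feasible plan of excess at most $\Delta$ with probability at least $2/3$. Then

$$Q+1\ge\frac1{5p}\exp\Big(\frac m{512k^2}\Big).$$

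*Proof.* Form $\lfloor p/m\rfloor$ disjoint blocks of $m$ consecutive periods. They cover at least half of the horizon. For a block with staffing $y$, write $v=y-k^2\mathbf 1$ and give its last period the service level

$$g_\sigma(y)=\frac1{5k}\Big(3k\sum_jv_j-\Phi_\sigma(v)-\frac{mk^2}4\Big).\tag{4}$$

The same $\sigma$ is used in all blocks, and all other service levels are zero. Define $g_0$ in the same way from $\Phi_0$. These functions are concave and their slopes lie in $[1/5,1]$. Hence assumptions 1–3 hold with $\kappa=5$.

Call $\sigma$ *balanced* if $|\sum_j\sigma_j|\le m/(16k)$. For uniform $\sigma$ this fails with probability at most $2e^{-m/(512k^2)}$. If $\sigma$ is balanced, the staffing $y^\sigma=k^2(\mathbf 1+\sigma)$ lies in $\{0,\dots,B\}^m$ and

$$5k\,g_\sigma(y^\sigma)\ge mk^2\Big(-\frac3{16}+\frac12-\frac14\Big)>0.$$

Its average staffing level is at most $k^2+k/16$. In contrast, $\Phi_0\ge0$ shows that $g_0(y)\ge0$ forces an average of at least $k^2+k/12$.

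Fix the random choices of the method and run it on $g_0$. Its simulated plans and its answer determine at most $p(Q+1)$ block vectors $v$, none of which depends on $\sigma$.

Suppose that $\sigma$ is balanced and that all these vectors are good. By lemma 8, the run on $g_\sigma$ is identical. If the answer is feasible for $g_\sigma$, it is feasible for $g_0$. Comparing it with the plan that uses $y^\sigma$ in every block and no servers elsewhere, we find that its excess is at least

$$\frac12\Big(\frac k{12}-\frac k{16}\Big)=\frac k{96}>\Delta.$$

The method therefore fails in this event. Averaging over $\sigma$ and the random choices gives

$$\frac23\le p(Q+1)e^{-m/(32k^2)}+2e^{-m/(512k^2)}\le3p(Q+1)e^{-m/(512k^2)}.\qquad\square$$

For fixed $\kappa\ge5$, theorems 6 and 9 give the order $\exp(\Theta(m/\Delta^2))$ stated in the abstract. In particular, a budget of $Q\ge\max\{p,2\}$ simulations cannot guarantee an excess below a constant times $\sqrt{m/\ln Q}$, provided that $B\ge m$ and $m/\ln Q$ is large. The term $\sqrt m$ in corollary 7 therefore cannot be lowered, apart from a logarithmic factor, by using concavity and monotonicity alone.

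### 5.2. Two consequences

The first consequence is that no small finite difference formula can supply the subgradients required by the original method.

**Corollary 10.** Let $m=p$. A deterministic rule that returns a subgradient at the plan $\mathbf 1$ for every function satisfying assumption 1 must simulate at least $e^{m/32}-1$ plans in the worst case.

*Proof.* Take $k=1$ in (4), and suppose that the rule makes $Q$ evaluations of $g_0$. Its output determines a vector $q$ with $\Phi_0(v)\ge q^Tv$ on $\{-1,0,1\}^m$, so $|q_j|\le1$. By Hoeffding's inequality, $P[q^T\sigma\le-m/2]\le e^{-m/8}$.

If $Q+1<e^{m/32}$, there is thus a $\sigma$ for which all evaluated points are good and $q^T\sigma>-m/2$. The rule gives the same output on $g_\sigma$. But $\Phi_\sigma(\sigma)\le-m/2<\Phi_\sigma(0)+q^T\sigma$, so this output is not a subgradient. □

The second consequence needs neither monotonicity nor a condition number.

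**Corollary 11.** Let $\Psi$ be convex on $[0,B]^m$, with Lipschitz constant 1 in each coordinate, and suppose that it can be evaluated only at integer points. Let $\Delta\ge200$ and $B\ge50\Delta^2$. Consider finding, with probability at least $2/3$, an integer point whose value is within $m\Delta$ of the integer minimum. This can be done with $(2mB)^Ce^{Cm/\Delta^2}$ evaluations, and in the worst case it requires at least $\frac23e^{m/(800\Delta^2)}-1$.

*Proof.* The function $\Psi(u)-\sum_ju_j$ is convex and nonincreasing. Evaluate it at the componentwise minimum $u\wedge B\mathbf 1$, subtract its value at $B\mathbf 1$, and divide by $m$. The result is a function $h$ as in section 3, with $\kappa=2$. Run algorithm 1 twice with $w=\mathbf 1/m$. If $y$ is the better output, then by theorem 4 the point $y\wedge B\mathbf 1$ has the required accuracy with probability at least $3/4$.

For the lower bound, let $k=\lfloor4\Delta\rfloor+1\le5\Delta$ and $\Psi(y)=\Phi_\sigma(y-k^2\mathbf 1)/(2k)$. Its integer minimum is at most $-mk/4<-m\Delta$, while its value at every good point is nonnegative. Running the method on $\Phi_0$, as in theorem 9, gives $2/3\le(Q+1)e^{-m/(32k^2)}$. □

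## 6. Conclusions

For concave service levels that are observed only at integer plans, the overstaffing that polynomial effort can guarantee is governed by the square root of the number of periods on which a service level depends. For bounded condition number, the guarantee of theorem 6 does not deteriorate with the size of the call center or the length of the horizon. These affect only the polynomial factor in the effort.

Our results are worst-case statements. The constants are large, and we have not tested the algorithms. Concavity is assumed throughout, and the functions in section 5 are not claimed to arise from a queue.

Three questions remain open. For unbounded $\kappa$, the exponents in theorems 6 and 9 differ by a factor $\ln\kappa$, and we do not know which is correct. Our effort is polynomial in $B$, and it would be useful to make it polynomial in $\log B$. Finally, lemma 1 averages function values, so it uses concavity and not merely convexity of the feasible region. It would be interesting to know whether $\sqrt m$ is still attainable when a simulation reports only whether each constraint is met, since that would cover s-shaped service levels with a convex feasible region.
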